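\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\VM}{\mathcal V_M}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Infinitely Many Strict Local Minimizers\\ of the Mahler Volume in a Fixed Dimension\\[0.5em]
{\normalsize\itshape Coplanarity rigidity, incidence equilibria, and interlaced polygons}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
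\maketitle

\begin{abstract}
We study the Mahler volume $\VM(K)=\vol(K)\vol(K^\circ)$ on all origin-symmetric convex bodies in $\R^n$, with the Banach--Mazur topology. The main result is that for every $n\ge6$ it has infinitely many linearly inequivalent strict local minimizers. They are explicit polytopes with unboundedly many vertices, and they give infinitely many local minimum values.

The proof rests on a necessary and sufficient condition for $\VM$ to grow linearly away from a polytope. The facet-coplanarity constraints must be infinitesimally rigid, and one system of weights on the vertex--facet incidences must strictly dominate the cone measures of both the polytope and its polar.

In dimension six we verify this condition for the convex hull of six interlaced regular $m$-gons and six further points, for all large odd $m$. Free sums give the higher dimensions.
\end{abstract}

\section{Introduction}

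The symmetric Mahler conjecture is the inequality
\[
\VM(K):=\vol(K)\vol(K^\circ)\ge\frac{4^n}{n!}
\]
for origin-symmetric convex bodies $K\subset\R^n$, with equality exactly for Hanner polytopes. It was proved for $n=3$ in \cite{IS}, and again by shadow flows in \cite{CLXX}. A proof in all dimensions has been announced in \cite{OAI}; we do not use it.

Knowing the global minimum does not describe the local minima. Nazarov, Petrov, Ryabogin and Zvavitch \cite{NPRZ} proved that the cube is a strict local minimizer, and Kim \cite{Kim} extended this to Hanner polytopes, of which each dimension has finitely many. In the other direction, a local minimizer has no boundary point of positive curvature \cite{RSW}, and in the plane it is a parallelogram \cite{HHL}. Further necessary conditions are given in \cite{Kl,Gu}; see also the survey \cite{FMZ}. Ellipsoids are the only local maximizers \cite{MR}. These results leave open whether local minimality forces a finite list of bodies in each dimension, or any bound on the number of vertices of a polytope.

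Our starting point is the work of Jim\'enez Cuevas \cite{JC} on radial perturbations of the cube. There the growth of $\VM$ is traced to a rigid system of coplanarity constraints and to a facetwise pocket functional. That paper observes that its frozen KKT balance is not geometric stationarity, and asks for a version of the analysis valid beyond the cube and on a full Banach--Mazur neighbourhood.

Call an origin-symmetric body $P$ a \emph{conical minimizer} if there are $c,\delta_0>0$ such that
\begin{equation}\label{eq:conical}
\VM(K)\ge\VM(P)\bigl(1+c\,(d_{BM}(K,P)-1)\bigr)
\end{equation}
for every origin-symmetric convex body $K$ with $d_{BM}(K,P)<1+\delta_0$.

The paper has two results. The first, Theorem~\ref{thm:criterion}, characterizes the polytopes satisfying \eqref{eq:conical} by a finite system of linear conditions. The second, Theorem~\ref{thm:main}, is the main one:
\[
\textit{every dimension $n\ge6$ contains infinitely many inequivalent conical minimizers.}
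\]

The examples are as follows. Let $q_0,q_2,q_4$ be the standard basis of $\R^3$, and extend by $q_{j+3}=-q_j$. For odd $m$ put $\phi=\pi/(3m)$ and $\zeta=e^{i\phi}$. In $\C\times\R^3\times\R=\R^6$ set
\begin{equation}\label{eq:Pm}
x_j=(\zeta^j,q_j,0)\quad(j\in\Z_{6m}),\qquad
p_j=(0,q_j,(-1)^j)\quad(j\in\Z_6),\qquad
P_m=\conv\{x_j,p_j\}.
\end{equation}
A regular $m$-gon lies over each vertex $q_j$ of the octahedron, and the six polygons are rotated against one another. We show that $P_m$ is a conical minimizer for all large odd $m$.

\paragraph{Relation to earlier work.}
The use of concave envelopes on facets follows \cite{JC}. Pairing contact points of $K$ and $K^\circ$ so that first-order terms cancel is the idea of \cite{NPRZ}. The sets of weights in Section~\ref{sec:weights} are the secondary polytopes of \cite{GKZ}. Our rigidity condition is an infinitesimal form of McMullen's linear stability \cite{McM}. Infinite families of projectively unique polytopes in a fixed dimension were first constructed by Adiprasito and Ziegler \cite{AZ}, who also propagate coplanarity constraints by a recurrence. Here the same constraints must in addition balance two volumes.

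\subsection{A warning about the limit body}\label{sec:warning}

The minimality of $P_m$ is not inherited from its limit. For an origin-symmetric planar body $D$, let $P_D$ be the convex hull of the sets $D\times\{(q_j,0)\}$ and the points $p_j$. Then $P_m\to P_D$ with $D$ the unit disc. The fibres of $P_D$ and $P_D^\circ$ over $\R^4$ are dilates of $D$ and $D^\circ$, by factors independent of $D$. Hence $\VM(P_D)$ is a constant multiple of $\VM(D)$. By the Blaschke--Santal\'o inequality the limit body \emph{maximizes} $\VM$ in this family, and it is not a local minimizer. The growth at $P_m$ depends on the facets created by the interlacing.

\section{Pocket functionals and dominating weights}\label{sec:weights}

Let $F$ be a polytope and $\mu$ a positive multiple of Lebesgue measure on $F$. For a function $a$ on the vertices, $L_a$ and $U_a=-L_{-a}$ denote its lower convex and upper concave envelopes on $F$.

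\begin{definition}[Dominating weights]
Weights $\omega_v$ on the vertices of $F$ \emph{dominate} $\mu$ if the pocket functional
\[
\Phi(f)=\sum_v\omega_vf(v)-\int_Ff\,d\mu
\]
is nonnegative for every continuous convex $f$. They dominate \emph{strictly} if, in addition, $\Phi(f)=0$ only for affine $f$.
\end{definition}

It suffices to test $f=L_a$. We use three elementary facts.

\begin{enumerate}
\item[(W1)] Dominating weights have the mass and barycentre of $\mu$. They form a compact convex set $\Sigma(F)$ on which $\min\ip\omega a=\int L_a\,d\mu$. The strictly dominating weights form its relative interior, and they are positive. Indeed, $a\mapsto\int L_a\,d\mu$ is concave, positively homogeneous and monotone, and $\int L_a=\int U_a$ exactly when $a$ is affine.
\item[(W2)] If $x=\sum\lambda_v(x)v$ are measurable barycentric coordinates on $F$, then the weights $\int\lambda_v\,d\mu$ dominate, by Jensen's inequality.
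\item[(W3)] Let a finite group of affine symmetries act on $F$. Averaging preserves domination and strict domination. For invariant weights it suffices to test invariant $f$, because a sum of convex functions is affine only if each summand is.
\end{enumerate}

\begin{lemma}[Coercivity of the pocket functional]\label{lem:coercive}
If $\omega$ dominates strictly, there is $C$ such that every continuous convex $f$ is within $C\Phi(f)$ of an affine function, uniformly on $F$.
\end{lemma}

\begin{proof}
Let $a$ be the vertex values of $f$, so that $\Phi(f)\ge\Phi(L_a)$. The function $a\mapsto\Phi(L_a)$ is continuous, positively homogeneous, and positive modulo affine functions. So there is an affine $\ell$ with $|f-\ell|\le\eta:=C\Phi(f)$ at the vertices. The concave function $\ell+\eta-f$ is nonnegative, and its integral is at most $2\eta\mu(F)+\Phi(f)$. Its maximum is at most $\dim F+1$ times its mean.
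\end{proof}

\begin{lemma}[Persistence of strict domination]\label{lem:persist}
Let $F^m\subset\R^d$ be polytopes with finite groups $\Gamma_m$ of linear symmetries, such that the space $\mathcal A$ of $\Gamma_m$-invariant affine functions does not depend on $m$. Suppose that the vertices of $F^m$ form $k$ orbits whose convex hulls converge to $C_1,\dots,C_k$, and that $F=\conv\bigcup C_i$ has interior points. Let $\omega^m$ be invariant weights with the mass and barycentre of the uniform probability on $F^m$, whose orbit sums converge to $\omega_1,\dots,\omega_k$.

For $a\in\R^k$ let $L_a$ be the greatest convex function on $F$ with $L_a\le a_i$ on $C_i$. Assume that
\begin{equation}\label{eq:limitdom}
\sum_i\omega_ia_i>\frac1{\vol(F)}\int_FL_a
\end{equation}
unless $a$ is the list of values of a member of $\mathcal A$. Then $\omega^m$ dominates strictly for all large $m$.
\end{lemma}

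\begin{proof}
The values of the members of $\mathcal A$ on the orbits form subspaces $\mathcal A_m\subset\R^k$. They converge to the corresponding subspace $\mathcal A_\infty$ for $F$, because $F$ has interior points. If the conclusion fails, (W3) gives, along a subsequence, unit vectors $a^m\perp\mathcal A_m$ whose envelopes on $F^m$ have $\Phi\le0$. We may assume $a^m\to a$, a unit vector orthogonal to $\mathcal A_\infty$. The truncated epigraphs of the envelopes converge in the Hausdorff metric, so the envelopes converge boundedly to $L_a$ on the interior of $F$. This contradicts \eqref{eq:limitdom}.
\end{proof}

\section{Rigidity, equilibrium, and conical growth}\label{sec:criterion}

Let $P\subset\R^n$ be an origin-symmetric polytope. We write $v$ for vertices of $P$ and $y$ for vertices of $P^\circ$. The corresponding facets are $F_v^\circ\subset P^\circ$ and $F_y\subset P$, and the set of incidences is
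\[
\mathcal I=\{(v,y):\ip vy=1\}.
\]
A function on $\mathcal I$ is \emph{even} if it is invariant under $(v,y)\mapsto(-v,-y)$. Let $\mu$ and $\mu^\circ$ be the cone probability measures on $\partial P$ and $\partial P^\circ$.

\begin{definition}[Rigidity and equilibrium]
The polytope $P$ is \emph{rigid} if every even $a:\mathcal I\to\R$ that is affine in $v$ on each $F_y$, and affine in $y$ on each $F_v^\circ$, has the form $a(v,y)=\ip{Av}y$ with $A$ linear.

A \emph{strict equilibrium} is an even $\omega:\mathcal I\to\R$ such that each $\omega(\cdot,y)$ strictly dominates $\mu|_{F_y}$ and each $\omega(v,\cdot)$ strictly dominates $\mu^\circ|_{F_v^\circ}$.
\end{definition}

Both notions are self-dual. Writing $a(v,y)=\ip{\dot v}y$ gives an equivalent form of rigidity. A \emph{flex} is an odd map $v\mapsto\dot v\in\R^n$ such that, for each $y$, the function $\ip{\dot v}y$ agrees with a linear function on the vertices of $F_y$. Then $P$ is rigid if and only if every flex is linear.

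\begin{theorem}[Criterion for conical growth]\label{thm:criterion}
An origin-symmetric polytope is a conical minimizer if and only if it is rigid and has a strict equilibrium.
\end{theorem}

\begin{proof}
We first prove sufficiency. Constants depend only on $P$ and $\omega$. Let $d_{BM}(K,P)=1+\delta$ with $\delta>0$ small, and place $K$ so that $P\subset K\subset(1+\delta)P$. Put $f=\|\cdot\|_K-1$ on $\partial P$ and $g=\|\cdot\|_{K^\circ}-1$ on $\partial P^\circ$. These functions are convex on each facet and bounded by $\delta$ in absolute value. Since $\vol(K)=\vol(P)\int(1+f)^{-n}d\mu$, and likewise for $K^\circ$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\frac1n\log\frac{\VM(K)}{\VM(P)}\ge-\int f\,d\mu-\int g\,d\mu^\circ .
\end{equation}
Let $\varepsilon=\delta^{1/3}$, and let $z_y,z_v$ be the centroids of $F_y,F_v^\circ$. On these facets define
\[
f_y(x)=f\bigl((1-\varepsilon)x+\varepsilon z_y\bigr),\qquad
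g_v(u)=g\bigl((1-\varepsilon)u+\varepsilon z_v\bigr).
\]
Replacing $f,g$ by $f_y,g_v$ changes the integrals in \eqref{eq:jensen} by $O(\varepsilon\delta)$. Set $a(v,y)=f_y(v)$ and $b(v,y)=g_v(y)$.

\emph{Step 1: $a+b\le C\delta^{4/3}$.}
Fix $(v,y)\in\mathcal I$. Choose $y'\in K^\circ$ norming $(1-\varepsilon)v+\varepsilon z_y$, and $v'\in K$ norming $(1-\varepsilon)y+\varepsilon z_v$. The affine function $1-\ip\cdot{y'}$ is nonnegative on $F_y$ and at most $\delta$ at the normed point. It is therefore at most $\delta/\varepsilon$ at $z_y$, and so $O(\delta/\varepsilon)$ on $F_y$. Thus $y'=y+O(\delta/\varepsilon)$. The same argument with $1+\delta-\ip{v'}\cdot$ gives $v'=v+O(\delta/\varepsilon)$. Hence
\[
\ip v{y'}+\ip{v'}y=1+\ip{v'}{y'}-\ip{v'-v}{y'-y}\le2+C\delta^2/\varepsilon^2 .
\]
Also $\ip{z_y}{y'}+\ip{v'}{z_v}\le2+\delta$. Adding these with weights $1-\varepsilon$ and $\varepsilon$ proves the claim.

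\emph{Step 2: The lower bound.}
Let
\[
\Lambda=\sum_y\Phi(f_y)+\sum_v\Phi(g_v)+\|a+b\|_\infty=O(\delta),
\]
where the pocket functionals use the weights $\omega$. Up to $O(\delta^{4/3})$, the right side of \eqref{eq:jensen} equals
\[
\sum_y\Phi(f_y)+\sum_v\Phi(g_v)-\sum_{\mathcal I}\omega\,(a+b).
\]
Since $\omega>0$, Step 1 shows that this is at least $c\Lambda-C\delta^{4/3}$.

\emph{Step 3: $\Lambda\ge c\delta$.}
By Lemma~\ref{lem:coercive}, $a$ is within $C\Lambda$ of an affine function on each $F_y$. Since $a=-b+O(\Lambda)$, the same holds on each $F_v^\circ$. Rigidity and equivalence of norms give a matrix $A$ with $a=\ip{Av}y+O(\Lambda)$. As $a$ determines the vectors $Av$ up to this error, $\|A\|=O(\delta)$. Lemma~\ref{lem:coercive} now gives, uniformly on the facets,
\[
f_y(x)=\ip{Ax}y+O(\Lambda),\qquad g_v(u)=-\ip{Av}u+O(\Lambda).
\]
Put $\eta=\Lambda+\delta^{4/3}$, and let $y'\in K^\circ$ norm $z_y$. The linear function $\ip\cdot{y'-y-A^Ty}$ is at most $C\eta$ on $(1-\varepsilon)F_y+\varepsilon z_y$, and at least $-C\eta$ at its centroid. So $y'=(I+A^T)y+O(\eta)$. Dually, $(I-A)v$ is within $O(\eta)$ of $K$. Therefore
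\[
(I-A)P\subset(1+C\eta)K,\qquad K\subset(1+C\eta)(I+A)^{-1}P .
\]
Since $(I+A)(I-A)=I+O(\delta^2)$, the definition of $d_{BM}$ yields $\delta\le C\eta$. Thus $\Lambda\ge c\delta$ for small $\delta$, and \eqref{eq:conical} follows from Step 2.

\emph{Necessity.}
Let $a:\mathcal I\to\R$ be even. On $F_v^\circ$ write $U_{a(v,\cdot)}=\min_{\xi\in X_v}\ip\xi\cdot$, with $X_v$ finite and $X_{-v}=-X_v$. Put
\[
K_t=\conv\{v-t\xi:\ v\text{ a vertex},\ \xi\in X_v\}.
\]
For $u$ in the relative interior of $F_v^\circ$ and small $t>0$ we have $\|u\|_{K_t^\circ}=1-tU_{a(v,\cdot)}(u)$. Let $\ip\cdot\beta$ be an affine piece of $L_{a(\cdot,y)}$. For $v\in F_y$ we have $\ip v\beta\le a(v,y)\le\ip\xi y$, so $y+t\beta\in(1+O(t^2))K_t^\circ$. Hence $\|x\|_{K_t}\ge1+tL_{a(\cdot,y)}(x)-O(t^2)$ on $F_y$. It follows that
\[
\limsup_{t\downarrow0}\frac1{nt}\log\frac{\VM(K_t)}{\VM(P)}\le
H(a):=\sum_v\int_{F_v^\circ}U_{a(v,\cdot)}\,d\mu^\circ-\sum_y\int_{F_y}L_{a(\cdot,y)}\,d\mu .
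\]
Assume \eqref{eq:conical}. Then $H\ge0$. If $H(a)=0$, then $K_t$ is within $o(t)$ of a linear image $T_tP$. After composing with a symmetry of $P$ we have $T_t\to I$, and comparing vertices gives $T_t=I-tA_t$ with $A_t$ bounded. Comparing support functions on $F_v^\circ$ gives $U_{a(v,\cdot)}=\ip{Av}\cdot$ for any limit point $A$ of $A_t$. So $H(a)=0$ implies $a=\ip{Av}y$.

If $a$ is affine in each variable, then $H(-a)=-H(a)$, so $H(a)=0$. This proves rigidity. It also shows that $H(a)=0$ implies $H(-a)=0$. By (W1), $H$ is the support function of $\Sigma^\circ-\Sigma$, where $\Sigma$ and $\Sigma^\circ$ are the sets of even weights dominating on all facets of $P$ and of $P^\circ$ respectively. So $0$ lies in the relative interior of $\Sigma^\circ-\Sigma$. Equivalently, the relative interiors of $\Sigma$ and $\Sigma^\circ$ meet, and a common point is a strict equilibrium.
\end{proof}

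\begin{proposition}[Free sums]\label{prop:sum}
If the polytopes $P\subset\R^k$ and $Q\subset\R^l$ are conical minimizers, then so is $P\oplus Q=\conv(P\cup Q)\subset\R^{k+l}$.
\end{proposition}

\begin{proof}
On a rigid polytope, an odd function $h$ that is linear on each facet is linear, because $\dot v=h(v)e$ is a flex for any fixed vector $e$.

The facets of $P\oplus Q$ are the joins $F_y*F_{y'}$. Write a flex on the vertices of $P$ as $(v',v'')\in\R^k\times\R^l$. Using the normals $(y,\pm y')$, both $\ip{v'}y$ and $\ip{v''}{y'}$ are linear on $F_y$. So $v'$ is linear by rigidity of $P$, and $v''$ is linear by the first remark. The same holds on $Q$. Thus $P\oplus Q$ is rigid.

Let $\omega_P,\omega_Q$ be strict equilibria. For vertices $v$ of $P$ put
\[
\omega\bigl(v,(y,y')\bigr)=\tfrac k{k+l}\,\omega_P(v,y)\,\mu_Q(F_{y'}),
\]
and define $\omega$ symmetrically on the vertices of $Q$. The join $F_y*F_{y'}$ has cone measure $\mu_P(F_y)\mu_Q(F_{y'})$. A uniform point of it is $\tau x+(1-\tau)x'$, where $x,x',\tau$ are independent, $x,x'$ are uniform, and $\tau$ has mean $k/(k+l)$. So $\omega$ dominates there. It does so strictly, since vertex data that are affine on both factors of a join are affine.

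The polar facet $F_v^\circ\times Q^\circ$ has cone measure $\frac k{k+l}\mu_P^\circ(F_v^\circ)$. For convex $f$ on $Q^\circ$,
\[
\frac1{\vol(Q^\circ)}\int_{Q^\circ}f\le\frac{f(0)+l\int f\,d\mu_Q^\circ}{l+1}\le\int f\,d\mu_Q^\circ\le\sum_{y'}\mu_Q(F_{y'})f(y').
\]
Equality throughout makes $f-f(0)$ homogeneous, odd and linear on each facet, hence linear. So on $F_v^\circ\times Q^\circ$ the weights $\omega$ are a product of two strictly dominating systems. Such a product dominates, and equality forces $f$ to be affine in each factor separately. A convex function with this property is affine.
\end{proof}

A segment is a conical minimizer, and Theorem~\ref{thm:criterion} is self-dual. Proposition~\ref{prop:sum} therefore covers all Hanner polytopes, in agreement with \cite{NPRZ,Kim}.

\section{The facets of the interlaced polytopes}\label{sec:facets}

From now on $m$ is large and odd, and $P_m$ is given by \eqref{eq:Pm}, with coordinates $(z,w,s)$. We call the $x_j$ \emph{circle vertices} and the $p_j$ \emph{poles}. The maps $j\mapsto j+1$ and $j\mapsto-j$ extend to orthogonal symmetries, which generate a dihedral group $G$. The shift by $3m$ is $-I$, so $P_m=-P_m$.

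Write a linear functional as $(y,g,\sigma)\in\C\times\R^3\times\R$, with $g_j=\ip g{q_j}$, and let $\one=(1,1,1)$. The polar is given by
\begin{equation}\label{eq:polar}
\Re(\bar y\zeta^j)+g_j\le1,\qquad g_j+(-1)^j\sigma\le1\qquad\text{for all }j.
\end{equation}

\begin{table}[h]
\centering
\begin{tabular}{cll|ccccc}
\toprule
type & vertices $x_{c+k}$ & poles $p_{c+k}$ & $k=0$ & $\pm1$ & $\pm2$ & $\pm3$ & poles\\
\midrule
1 & $0,\pm1$ & $0,\pm2$ & 2 & 4 & -- & -- & 6\\
2 & $0,\pm1$ & $3,\pm1$ & 2 & 4 & -- & -- & 6\\
3 & $0,\pm1,\pm2$ & $3$ & 2 & 4 & 4 & -- & 2\\
4 & $\pm1,\pm2,\pm3$ & $3$ & -- & 22 & 22 & 26 & 14\\
5 & $0,\pm1,\pm2$ & $\pm2$ & 8 & 12 & 14 & -- & 14\\
6 & $\pm1,\pm2,\pm3$ & $\pm2$ & -- & 36 & 38 & 44 & 38\\
\bottomrule
\end{tabular}
\caption{Left: the side facets with centre $c$. Right: the limiting weights of their circle vertices, by offset $k$, and of their poles, computed in Lemma~\ref{lem:primal}.}\label{tab:side}
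\end{table}

\begin{lemma}[Facet list]\label{lem:facets}
The facets of $P_m$ are the following.
\begin{enumerate}
\item Ten \emph{vertical} facets, with $y=0$:
\begin{itemize}
\item two of type $E$, with $(g,\sigma)=\pm(\one,0)$, containing the $x_j$ and $p_j$ of one parity;
\item two of type $E'$, with $(g,\sigma)=\pm(\one,-2)$, containing the $x_j$ of one parity and the $p_j$ of the other;
\item six facets $H_c$, with $g_{c-1}=g_c=g_{c+1}=1$ and $\sigma=0$, containing the $x_j$ and $p_j$ with $j\equiv c-1,c,c+1\pmod6$.
\end{itemize}
\item For each $c\in\Z_{6m}$, the six \emph{side} facets of Table~\ref{tab:side}. Their normals have $y=r\zeta^c$. As $m\to\infty$ we have $r\to1$, $g\to0$ and $\sigma\to(-1)^j$, where $p_j$ is any pole of the facet.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y=0$, system \eqref{eq:polar} says that $g$ and $g+\sigma\one$ lie in $[-1,1]^3$. At a vertex some coordinate is extreme in both, so $\sigma\in\{0,\pm2\}$. This gives the ten normals. Each of the corresponding faces contains a whole polygon, and so is a facet.

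Now let $(y,g,\sigma)$ be a vertex of the polar with $y=r\zeta^\theta$, $r>0$. Call a vertex of $P_m$ active if its constraint is an equality. An active $x_j$ has $|j-\theta|\le3$, and all $|g_j|<1$. So the active poles have a common parity, namely the one with $(-1)^j\sigma>0$, and they maximize $g_j$ within that parity. There is at least one, since the $x_j$ lie in $\{s=0\}$. Adding the constraints of $x_j$ and $x_{j+3}$ gives
\begin{equation}\label{eq:diag}
r\cos\tfrac{3\phi}2\,\cos\bigl((j+\tfrac32-\theta)\phi\bigr)\le1,
\end{equation}
with equality exactly when both are active. Equality therefore requires $j+\frac32$ to be a half-integer nearest to $\theta$.

\emph{One active pole.} At least five $x_j$ must be active. If $\theta\notin\Z$, the six candidates form three pairs $\{j,j+3\}$. At most one pair is fully active, which leaves at most four active vertices. So $\theta=c\in\Z$. By \eqref{eq:diag}, $x_c$ cannot be active together with $x_{c\pm3}$. Hence one of the pairs $\{c-2,c+1\}$, $\{c-1,c+2\}$ is fully active, and then both are. The active offsets are
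\begin{equation}\label{eq:two}
\{0,\pm1,\pm2\}\quad\text{or}\quad\{\pm1,\pm2,\pm3\}.
\end{equation}

\emph{Two active poles.} Now $g_j$ is symmetric about every point of some progression $c+3\Z$. Subject to this symmetry $(y,g)$ has four free parameters, so the active $x_j$ must impose four independent conditions. Suppose $c<\theta<c+3$. By reflection, only $x_c,\dots,x_{c+3}$ can be active, so all four are. Since $g_c+g_{c+3}=g_{c+1}+g_{c+2}=0$, this gives $\cos\frac{3\phi}2=\cos\frac\phi2$, which is false. So we may take $\theta=c$. Three of the offsets $0,\pm1,\pm2,\pm3$ must then be active, and \eqref{eq:diag} again leads to \eqref{eq:two}.

For either set in \eqref{eq:two}, solving the active equations gives
\[
g_{c+3}>g_{c\pm2}=\tfrac r2(\cos\phi-\cos2\phi)>0 .
\]
So the active poles are $p_{c\pm2}$ or $p_{c+3}$, according to the parity. These are types 3--6.

\emph{Three active poles.} Now $g_j$ is a multiple of $(-1)^j$, and at least three $x_j$ are active. Within each parity only the indices nearest to $\theta$ can be active. So $\theta=c\in\Z$ and the offsets are $0,\pm1$. These are types 1 and 2.

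Conversely, in each case the active equations have a solution with the stated limits. It satisfies the other circle constraints strictly, by \eqref{eq:diag} or by monotonicity of the cosine. Either parity of poles can be made active, since $g$ is small. The listed vertices span $\R^6$, by the determinants computed in Lemma~\ref{lem:primal}.
\end{proof}

\section{The coplanarity kernel}\label{sec:rigid}

\begin{proposition}[Rigidity]\label{prop:rigid}
The polytope $P_m$ is rigid.
\end{proposition}

\begin{proof}
Let $v\mapsto\dot v$ be a flex. Each vertical facet contains one vertex from every antipodal pair. By oddness, the pairing of $\dot v$ with a vertical normal is therefore linear on the whole vertex set. The vertical normals span $\{0\}\times\R^4$, so after subtracting a linear map we may assume $\dot v\in\C\times\{0\}$. The poles $p_0,p_2,p_4$ are linearly independent, so we may also assume $\dot p_j=0$. Write $\dot x_j=(u_j,0,0)$, where $u_{j+3m}=-u_j$.

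The linear span of the facet of type 6 with centre $c$ contains the vectors
\begin{align*}
x_{c+k}-x_{c-k}-(p_{c+2}-p_{c-2})&=(2i\zeta^c\sin k\phi,0,0)\qquad(k=1,2),\\
x_{c+3}-x_{c-3}&=(2i\zeta^c\sin3\phi,0,0).
\end{align*}
The left sides are combinations of vertices of that facet, and the right sides are proportional. The flex condition thus gives real numbers $\kappa_c$ with
\[
\Re\bigl(\zeta^{-c}(u_{c+k}-u_{c-k})\bigr)=\kappa_c\sin k\phi\qquad(k=1,2,3).
\]
Put $h_j=u_{j+1}+u_{j-1}-2u_j\cos\phi$. The three-term recurrence for $\sin k\phi$ gives
\[
\Re\bigl(\zeta^{-c}(h_{c+1}-h_{c-1})\bigr)=0,\qquad
\Re\bigl(\zeta^{-c}(h_{c+2}-h_{c-2})\bigr)=0 .
\]
By the first equation, $h_{c+1}-h_{c-1}=it_c\zeta^c$ with $t_c$ real. The second then reads $t_{c+1}=t_{c-1}$. Oddness gives $t_{c+3m}=t_c$, and $3m$ is odd, so $t_c$ is constant. The Fourier coefficient of $h$ at $\zeta^j$ vanishes by the definition of $h$, so this constant is zero.

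Thus $h$ is $2$-periodic and odd, and
\[
u_j=\alpha\zeta^j+\beta\zeta^{-j}+\gamma(-1)^j .
\]
The flex is the restriction of the real-linear map $\alpha z+\beta\bar z+\gamma(\ip\one w-s)$.
\end{proof}

\section{Discrete equilibrium in dimension six}\label{sec:equilibrium}

We first choose weights on the facets of $P_m$. We then show that the same weights dominate on the two orbits of polar facets.

\subsection{Weights on the primal facets}

\begin{lemma}[Limit of the polar]\label{lem:polarvol}
As $m\to\infty$, $\vol(P_m^\circ)\to16\pi/15$, and the total cone measure of the six facets $F^\circ_{p_j}$ tends to $1/4$.
\end{lemma}

\begin{proof}
The limit body is $\{|y|\le1-\|g\|_\infty,\ g+\sigma\one\in[-1,1]^3\}$. Write $g=t\gamma$ with $\|\gamma\|_\infty=1$. The mean of $\max\gamma-\min\gamma$ over the surface of the cube is $4/3$. So the volume is
\[
24\pi\int_0^1t^2(1-t)^2\bigl(2-\tfrac43t\bigr)\,dt=\frac{16\pi}{15}.
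\]
The three facets of either parity project bijectively, up to null sets, onto $\{|y|\le1-\|g\|_\infty\}$, which has volume $4\pi/5$. The six cones therefore have total volume $\frac26\cdot\frac{4\pi}5=\frac{4\pi}{15}$.
\end{proof}

\begin{lemma}[Primal weights]\label{lem:primal}
We have $\vol(P_m)\to61\pi/90$. For large $m$ there is a $G$-invariant $\omega:\mathcal I\to\R$ that strictly dominates on every facet of $P_m$ and gives the poles total weight $\sum_j\mu^\circ(F^\circ_{p_j})$. The sums of $732\,\omega$ over the classes of incidences converge to the entries of Table~\ref{tab:side} and of the following table:
\[
\begin{array}{l|cccc|c}
&\text{side}&E&E'&H&\text{total}\\\hline
\text{circle vertices}&244&45&57&203&549\\
\text{poles}&80&15&21&67&183
\end{array}
\]
\end{lemma}

\begin{proof}
We first weight by unnormalized cone volume, in units of $\pi/1080$.

\emph{Side facets.} Take $c=0$ and write
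\[
w=X_0q_0+X_1\tfrac{q_1+q_{-1}}2+X_2\tfrac{q_1-q_{-1}}2,\qquad dw=\tfrac12\,dX .
\]
The reflection $j\mapsto-j$ fixes $(\Re z,X_0,X_1,s)$ and negates $(\Im z/\phi,X_2)$. In these coordinates its orbits of vertices have the following limiting midpoints and half-differences:
\[
\begin{array}{c|cccccc}
&x_0&x_{\pm1}&x_{\pm2}&x_{\pm3}&p_0&p_{\pm2}\\\hline
\text{midpoint}&(1,1,0,0)&(1,0,1,0)&(1,0,-1,0)&(1,-1,0,0)&(0,1,0,1)&(0,0,-1,1)\\
\text{half-difference}&0&(1,1)&(2,1)&(3,0)&0&(0,1)
\end{array}
\]
The orbits $p_3$ and $p_{\pm1}$ are the negatives of the last two. Each side facet has four orbits, and in each of the six types their midpoints have determinant $\pm2$. Invariant weights are thus determined by their mass and barycentre. By (W1) and (W3), these unique weights dominate strictly.

Let $d_{ab}$ be the absolute determinant of the half-differences of orbits $a$ and $b$, and put $S=\sum_{a<b}d_{ab}$. Over the combination of midpoints with coefficients $\lambda_a$, the fibre of the cone is a zonotope of area $4\sum_{a<b}d_{ab}\lambda_a\lambda_b$. The cone volume is therefore $(4\phi S/6!)(1+o(1))$. Summed over the $6m$ centres, it tends to $12S$ units. Under the density $\lambda_a\lambda_b$ on the tetrahedron, $\lambda_a$ and $\lambda_b$ have mean $\frac26$ and the other two coordinates have mean $\frac16$. So orbit $a$ receives $2(S+\sum_bd_{ab})$ units. The nonzero determinants are
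\[
d_{12}=1,\quad d_{13}=d_{23}=3,\quad d_{kp}=k\quad(k=1,2,3),
\]
where $k$ stands for $x_{\pm k}$ and $p$ for a pair of poles. This gives Table~\ref{tab:side}, with totals $244$ and $80$.

\emph{Vertical facets.} The hyperplane $s=0$ cuts $H_c$ into two halves. Each is the hull of the circle vertices of $H_c$ and the poles on one side. Indeed, the midpoints of $[p_c,p_{c\pm1}]$ lie in the hull of those circle vertices.

In the limit, each half, and each facet $E$ or $E'$, has section
\[
(1-t)D\times\bigl((1-t)T+tT'\bigr)\qquad\text{at }|s|=t .
\]
Here $D$ is the unit disc and $T$ is a facet of the octahedron. After dropping one coordinate of $w$, the second factor has area $\frac12\bigl((1-t)^2+2\kappa t(1-t)+\kappa't^2\bigr)$. Integration gives cone volume $3(6+3\kappa+\kappa')$, and the integral of $|s|$ against it is $3(1+\kappa+\kappa'/2)$:
\[
\begin{array}{l|cccc}
&E&E'&\text{half of }H_c\text{ with }p_{c\pm1}&\text{half of }H_c\text{ with }p_c\\\hline
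T'&T&-T&\text{an edge}&\text{a point}\\
(\kappa,\kappa')&(1,1)&(2,1)&(1,0)&(0,0)\\
\text{volume}&30&39&27&18\\
\int|s|&7.5&10.5&6&3
\end{array}
\]
The total volume is $324+60+78+270=732$ units, which is $61\pi/90$.

On $E$ and $E'$ choose any invariant strictly dominating weights. The barycentre forces the pole weight to be $\int|s|$, and this gives the columns $E$ and $E'$.

By Lemma~\ref{lem:polarvol}, the poles must receive in the limit $183-80-15-21=67$ from the six facets $H_c$. Barycentric coordinates on the two halves give them $6(6+3)=54$. Alternatively, decompose $H_c$ into pyramids with apex $p_c$. Then $p_c$ receives at least $45/6$. By the barycentre condition, $p_{c\pm1}$ together receive $6-3$ more than $p_c$. The total is now at least $6(15+3)=108$.

Since $54<67<108$, for large $m$ we can mix these two systems with a small multiple of a strictly dominating one to obtain exactly the required pole weight. Finally, average over $G$ and divide by $\vol(P_m)$.
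\end{proof}

\begin{lemma}[Matching of moments]\label{lem:moments}
For every vertex $v$, the weights $\omega(v,\cdot)$ have the mass and barycentre of $\mu^\circ|_{F_v^\circ}$.
\end{lemma}

\begin{proof}
Put $\beta_v=\sum_y\omega(v,y)y-\int_{F_v^\circ}u\,d\mu^\circ(u)$. Then $\ip v{\beta_v}$ is the difference of the two masses, so it suffices to prove $\beta_v=0$. The divergence theorem gives
\[
\sum_y\int_{F_y}x\otimes y\,d\mu(x)=\tfrac16I=\sum_v\int_{F_v^\circ}v\otimes u\,d\mu^\circ(u).
\]
Since $\omega$ has the correct barycentres on the facets of $P_m$, it follows that $\sum_vv\otimes\beta_v=0$.

Decompose $\R^6=\C\oplus\Pi\oplus M$ under $G$, where $\Pi=\one^\perp\subset\R^3$ and $M$ is spanned by $(0,\one,0)$ and $(0,0,1)$. The map $v\mapsto\beta_v$ is equivariant. So the $\C$- and $\Pi$-components of $\beta_{x_0}$ are real multiples of those of $x_0$. Likewise $\beta_{p_0}$ has no $\C$-component, and its $\Pi$-component is a multiple of that of $p_0$.

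The $M\otimes M$ block of the identity is
\[
6m\,x_0^M\otimes\beta_{x_0}^M+6\,p_0^M\otimes\beta_{p_0}^M=0 .
\]
The vectors $x_0^M,p_0^M$ are independent, so both $M$-components vanish. The choice of pole weight says $\ip{p_0}{\beta_{p_0}}=0$, which now gives $\beta_{p_0}=0$. The traces on $\C$ and on $\Pi$ then give $\beta_{x_0}=0$.
\end{proof}

\subsection{Domination on the polar facets}

We apply Lemma~\ref{lem:persist} with the stabilizer of the vertex in $G$. In the limit configurations, several orbits may converge to the same set. All limiting weights of side incidences are positive. Replacing the values of $a$ on such orbits by their minimum therefore keeps $L_a$ and lowers $\sum\omega_ia_i$, strictly unless the values were equal. So we may merge these orbits.

We also use the following observation. For the uniform measure on a square, mixing the two triangulations gives a prescribed vertex any fraction of the mass in $[\frac16,\frac13]$.

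\begin{lemma}[The facet of a pole]\label{lem:pole}
For large $m$, $\omega(p_0,\cdot)$ strictly dominates $\mu^\circ|_{F^\circ_{p_0}}$.
\end{lemma}

\begin{proof}
Use coordinates $(y,g)$, with $g=(g_0,g_2,g_4)$ and $\sigma=1-g_0$. The facet converges to
\[
F=\{|y|\le1-\|g\|_\infty,\ g_0\ge g_2,\ g_0\ge g_4\}.
\]
The hulls of the orbits of side normals converge to the unit disc $D$ at $g=0$. The other vertices have $y=0$, with $g=\one$ for $E$, $g=-\one$ for $E'$, and $g=(1,-1,-1)$ or $(1,\pm1,\mp1)$ for the facets $H$. This gives five classes. The invariant affine functions are spanned by $1$, $g_0$ and $g_2+g_4$.

Normalize the mass to $183$. Class weights with the correct mass and barycentre are determined by the weights $(e,e')$ of $E$ and $E'$. For non-affine $a$, the sum $\sum\omega_ia_i$ is a nonconstant affine function of $(e,e')$. Our limiting weights have $(e,e')=(15,21)$. By (W2), inequality \eqref{eq:limitdom} follows once barycentric coordinates realize a neighbourhood of this pair.

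Write $g=t\gamma$ with $\|\gamma\|_\infty=1$, and put weight $1-t$ on $D$ and $t$ on $\gamma$. The density of $t$ is proportional to $t^2(1-t)^2$, so its mean is $\frac12$. The independent point $\gamma$ is uniform on the union of the square $\gamma_0=1$ and two triangles in $\gamma_2=-1$ and $\gamma_4=-1$. The square and the pair of triangles have equal areas, so each receives mass $183/4$. The triangles give $E'$ the weight $15.25$. The square gives $E$ any weight in $[7.625,15.25]$.

Of the weight $1-t$ on $D$, the part $1-t-|y|$ can be placed at the centre of $D$. Its total is $183/6=30.5$. That centre is the midpoint of $E$ and $E'$, so we may add any $\tau\in[0,15.25]$ to both $e$ and $e'$. The pair $(15,21)$ is obtained with $\tau=5.75$ and weight $9.25$ from the square. Both values are interior to their ranges.
\end{proof}

\begin{lemma}[The facet of a circle vertex]\label{lem:circle}
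For large $m$, $\omega(x_0,\cdot)$ strictly dominates $\mu^\circ|_{F^\circ_{x_0}}$.
\end{lemma}

\begin{proof}
Use coordinates $(\eta,g,\sigma)$ with $\eta=\Im y/\phi$; here $\Re y=1-g_0$. The side normals converge to points $(u,S^\pm)$, where $u\in\{-3,\dots,3\}$ is the centre of the side facet and $S^\pm$ is the point $(g,\sigma)=(0,\pm1)$. The five vertical normals have $\eta=0$ and $g_0=1$. They are the vertices of the pyramid
\[
\Delta=\{g_0=1,\ |g_2|,|g_4|\le1,\ -1-\min(g_2,g_4)\le\sigma\le0\}.
\]
Its apex is $E'$, and its square base has vertices $E,H_0,H_{\pm1}$. The limit facet is
\[
F=\{|\eta|\le3(1-g_0),\ (g,\sigma)\in B\},\qquad B=\conv(\Delta\cup\{S^+,S^-\}).
\]
Thus a uniform point of $F$ has $\eta=(1-g_0)u$. Here $u$ is uniform on $[-3,3]$ and independent of $(g,\sigma)$, whose density on $B$ is proportional to $1-g_0$. Normalize the mass to $549$.

\emph{Step 1: The variable $u$.}
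The sign $+$ occurs when the poles of the side facet have the parity of $x_0$. Table~\ref{tab:side} therefore gives the following weights of $|u|$, and the resulting means on each segment:
\[
\begin{array}{c|cccc|c|ccc}
&0&1&2&3&\text{total}&\mathbb E|u|&\mathbb E(|u|-1)_+&\mathbb E(|u|-2)_+\\\hline
S^+&10&30&52&26&118&212/118&104/118&26/118\\
S^-&4&52&26&44&126&236/126&114/126&44/126
\end{array}
\]
For the uniform distribution the three means are $\frac32,\frac23,\frac16$, which are strictly smaller in each case. An even convex function on $[-3,3]$ with integer breakpoints is a constant plus a nonnegative combination of these three test functions.

Let $a$ be invariant data on the limit configuration. Define $\bar a(S^\pm)$ as the uniform mean of the convex envelope of $u\mapsto a(u,S^\pm)$, and put $\bar a=a$ on the vertices of $\Delta$. Write $\bar\omega$ for the limiting weights summed over $u$. We have shown that
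\[
\sum\bar\omega\,\bar a\le\sum\omega\,a,
\]
with equality only if $a$ is constant on each of the two segments. Moreover, any barycentric coordinates on $B$ can be used on $F$, with the points $(u,S^\pm)$ in place of $S^\pm$. If they have integrated weights $\omega'$, then the integral of $L_a$ is at most $\sum\omega'\bar a$.

\emph{Step 2: The body $B$.}
There are six classes, namely $S^+,S^-,E,E',H_0,H_{\pm1}$. The invariant affine functions are spanned by $1$, $g_0$, $g_2+g_4$ and $\sigma$. So class weights with the correct mass and barycentre are again determined by $(e,e')$. For $\bar\omega$ this pair is $(45,57)$. It remains to realize a neighbourhood of it.

The section of $B$ at $g_0=t$ is $t\Delta+(1-t)[S^-,S^+]$. It splits into a translate of $t\Delta$ and the region swept by the segment along a cap of $t\Delta$. There are two choices of cap: the base of $\Delta$, or the two triangles on which $\sigma=-1-\min(g_2,g_4)$. For either choice the two parts have masses in the ratio
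\[
\int_0^1\tfrac83t^3(1-t)\,dt:\int_0^18t^2(1-t)^2\,dt=1:2,
\]
and the means of $t$ on them are $\frac23$ and $\frac12$. So the resulting coordinates place mass $122$ uniformly on $\Delta$ and mass $183$ uniformly on the cap.

Coning from the apex, the mass on $\Delta$ gives $30.5$ to $E'$ and $91.5$ uniformly to the base. The triangular cap gives $61$ to $E'$ and nothing to $E$. If we use that cap with probability $\rho$, then
\[
e'=30.5+61\rho,\qquad e\in\bigl[\tfrac16N,\tfrac13N\bigr],\qquad N=91.5+183(1-\rho).
\]
For $e'=57$ we get $\rho=53/122\in(0,1)$ and $N=195$. The value $e=45$ is interior to $[32.5,65]$.

Hence the integral of $L_a$ is strictly less than $\sum\bar\omega\,\bar a$ unless $\bar a$ is affine. Together with Step 1, this proves \eqref{eq:limitdom}.
\end{proof}

\section{Mahler growth as a variational consequence}\label{sec:main}

Let $B_1^k$ denote the $k$-dimensional cross-polytope. Put $P_{m,n}=P_m\oplus B_1^{n-6}$, with $P_{m,6}=P_m$.

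\begin{theorem}[Infinitely many strict local minimizers]\label{thm:main}
There is $m_0$ such that, for every odd $m\ge m_0$ and every $n\ge6$, the polytope $P_{m,n}$ is a conical minimizer of $\VM$ among all origin-symmetric convex bodies in $\R^n$. It has $6m+2n-6$ vertices. In particular, in each dimension $n\ge6$ the Mahler volume has infinitely many pairwise linearly inequivalent strict local minimizers.
\end{theorem}

\begin{proof}
The weights of Lemma~\ref{lem:primal} are even, because $-I\in G$, and they dominate strictly on the facets of $P_m$. By Lemmas~\ref{lem:pole} and~\ref{lem:circle} and $G$-invariance, they also dominate strictly on all facets of $P_m^\circ$. So they form a strict equilibrium. Proposition~\ref{prop:rigid} and Theorem~\ref{thm:criterion} settle the case $n=6$. Repeated application of Proposition~\ref{prop:sum} with a segment gives the others.
\end{proof}

\begin{corollary}[The set of local minima]\label{cor:values}
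Let $n\ge6$.
\begin{enumerate}
\item The set of local minimum values of $\VM$ is infinite, and it accumulates at $\dfrac{61\pi^2}{480}\cdot\dfrac{4^n}{n!}$.
\item The set of local minimizers is not closed in the Banach--Mazur compactum.
\item No single number field suffices to give coordinates to all polytopal local minimizers, even up to linear equivalence.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:polarvol} and~\ref{lem:primal},
\[
\VM(P_m)\to\frac{61\pi}{90}\cdot\frac{16\pi}{15}=\frac{61\pi^2}{480}\cdot\frac{4^6}{6!}.
\]
A free sum with a segment preserves the ratio of $\VM$ to $4^n/n!$. Each $\VM(P_{m,n})$ is algebraic and the limit is transcendental, which gives (1). The limit body is not a local minimizer, by Section~\ref{sec:warning}, which gives (2). Finally, the linear relation
\[
x_2-x_{-2}-p_2+p_{-2}=2\cos\phi\;(x_1-x_{-1}-p_2+p_{-2})
\]
holds in every linear image of $P_{m,n}$. So the vertex coordinates of any such image generate a field containing $\cos(\pi/3m)$, whose degree is unbounded.
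\end{proof}

\section{Conclusion and open problems}

For polytopes, linear growth of the Mahler volume is equivalent to coplanarity rigidity together with a strict equilibrium on the incidences. From dimension six on, these conditions have infinitely many solutions. Local minimality therefore bounds neither the number of vertices nor the algebraic degree of the coordinates. The threshold $m_0$ comes from compactness and is not made explicit, and the constants in \eqref{eq:conical} depend on $m$ and $n$.

Three questions remain.

\begin{enumerate}
\item Determine the least dimension with infinitely many local minimizers. By \cite{HHL} and Theorem~\ref{thm:main}, it lies between three and six.
\item Describe the closure of the set of local minimizers in a fixed dimension. Can it contain the Euclidean ball?
\item Decide whether the volume product of general convex bodies has infinitely many local minimizers in some dimension. Projective deformations then impose the additional second-order condition of \cite{Kl}.
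\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AZ} K.~A. Adiprasito and G.~M. Ziegler, Many projectively unique polytopes, \emph{Invent. Math.} 199 (2015), 581--652.
\bibitem{CLXX} S. Chen, Y. Li, D. Xi and Z.-F. Xu, The Mahler conjecture in three dimensions, arXiv:2605.09334.
\bibitem{FMZ} M. Fradelizi, M. Meyer and A. Zvavitch, Volume product, arXiv:2301.06131.
\bibitem{GKZ} I.~M. Gelfand, M.~M. Kapranov and A.~V. Zelevinsky, \emph{Discriminants, Resultants, and Multidimensional Determinants}, Birkh\"auser, 1994, Chapter 7.
\bibitem{Gu} A. Guberman, A connection between the Mahler conjecture and floating bodies, arXiv:2608.10994.
\bibitem{HHL} E.~M. Harrell, A. Henrot and J. Lamboley, On the local minimizers of the Mahler volume, \emph{J. Convex Anal.} 22 (2015), 809--825.
\bibitem{IS} H. Iriyeh and M. Shibata, Symmetric Mahler's conjecture for the volume product in the 3-dimensional case, \emph{Duke Math. J.} 169 (2020), 1077--1134.
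\bibitem{JC} D.~M. Jim\'enez Cuevas, Discrete coplanarity rigidity and local Mahler volume growth near the cube, arXiv:2606.14709.
\bibitem{Kim} J. Kim, Minimal volume product near Hanner polytopes, \emph{J. Funct. Anal.} 266 (2014), 2360--2402.
\bibitem{Kl} B. Klartag, Isotropic constants and Mahler volumes, \emph{Adv. Math.} 330 (2018), 74--108.
\bibitem{McM} P. McMullen, Linearly stable polytopes, \emph{Canad. J. Math.} 21 (1969), 1427--1431.
\bibitem{MR} M. Meyer and S. Reisner, Ellipsoids are the only local maximizers of the volume product, arXiv:1812.11607.
\bibitem{NPRZ} F. Nazarov, F. Petrov, D. Ryabogin and A. Zvavitch, A remark on the Mahler conjecture: local minimality of the unit cube, \emph{Duke Math. J.} 154 (2010), 419--430.
\bibitem{OAI} OpenAI, The symmetric Mahler conjecture and its equality cases, preprint, September 2026, github.com/openai/math.
\bibitem{RSW} S. Reisner, C. Sch\"utt and E.~M. Werner, A note on Mahler's conjecture, arXiv:1009.3583.
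\end{thebibliography}

\end{document}
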